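\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Ep}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Le}{\mathsf{L}}
\newcommand{\He}{\mathsf{H}}

\title{Sharp Pointwise Error Bounds for Monotone\\ Instrumental Variable Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chetverikov and Wilhelm showed that a monotonicity constraint shields a nonparametric instrumental variable estimator from ill-posedness when the regression function is nearly constant on its whole domain. We replace their bound by a pointwise bound that reflects the shape of the function, and we prove a corresponding lower bound at every monotone function. The role of the maximal slope is taken over by a regularized Christoffel function. As a consequence, we answer their question about partially flat functions: on the flat part, the constraint does improve the rate of convergence. In exponentially ill-posed models, the rate there changes from logarithmic to $n^{-u(x)/2+o(1)}$, where $u(x)$ is a harmonic measure. In the normal design of their simulations, it is $\exp\{-(c(x)+o(1))\sqrt{\log n}\}$ with an explicit $c(x)$. Both exponents are optimal in the local minimax sense, and they are attained by an estimator that has no smoothing parameter.
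\end{abstract}

\section{Introduction}

Nonparametric instrumental variable (NPIV) estimators can converge as slowly as a power of $1/\log n$. Economic theory often implies that the function of interest is monotone, and it is natural to ask how much precision this information restores. We consider the model
\[
Y=g(X)+\varepsilon,\qquad \Ep[\varepsilon|W]=0,
\]
with an increasing function $g$, an endogenous regressor $X$, an instrument $W$, and an i.i.d.\ sample of size $n$.

Our starting point is the main theorem of Chetverikov and Wilhelm (2015, 2017), henceforth CW.\footnote{Numbered statements of CW refer to the 2015 version.} Under a monotone IV assumption, their constrained series estimator $\hat g^c$ with $K$ terms satisfies, with probability at least $1-\alpha-n^{-1}$,
\begin{equation}\label{eq:CW}
\|\hat g^c-g\|_{2,t}\le C\min\{\|Dg\|_\infty+v_n,\ \tau_nv_n\}+CK^{-s}.
\end{equation}
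Here $\|\cdot\|_{2,t}$ is the $L^2$-norm on an interior subinterval, $v_n$ is a sampling error, $s$ is the smoothness of $g$, and $\tau_n$ is the sieve measure of ill-posedness. Only the first regime of \eqref{eq:CW} uses monotonicity, and it does not tend to zero for any fixed nonconstant $g$. CW did not expect better rates for functions that are flat on only part of the domain, because inverting the conditional expectation is a global operation. They left the question open (their Remark 13).

In this paper, we determine what monotonicity contributes at each function $g$ and each interior point $x$. The answer is expressed through
\begin{equation}\label{eq:Lambda}
\Lambda_\Omega(x,\delta):=\inf\Big\{\int|F|^2dg+\delta\sup_\Omega|F|^2:\ F\text{ holomorphic on }\Omega,\ F(x)=1\Big\},
\end{equation}
where $\Omega$ is a complex neighborhood of $[0,1]$ and $\delta$ is a noise level. The choice $F=1$ gives $g(1)-g(0)+\delta$, which has the form of the first regime of \eqref{eq:CW}. Other choices discount the variation of $g$ far from $x$, at the price of amplifying the noise. We show that $\Lambda_\Omega$ equals, up to constants that do not depend on $g$ or $\delta$, the uncertainty about $g(x)$ that remains when the integrals of $g$ against holomorphic functions are known with error $\delta$ (Theorem~\ref{thm:stab}).

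This result leads to a new non-asymptotic error bound (Theorem~\ref{thm:main}). It applies to $\hat g^c$ under the assumptions of CW, and to an estimator without a smoothing parameter under weaker conditions on the design. It contains a sup-norm version of the first regime of \eqref{eq:CW}. In addition, it tends to zero at every interior continuity point of a fixed $g$, however fast $\tau_n$ grows. Theorem~\ref{thm:lower} provides a lower bound for all estimators at every $g$.

We then evaluate the bounds in severely ill-posed models. Under an exponential link condition, the optimal rate is $1/\log n$ where $g$ has a positive, bounded slope, and $n^{-u(x)/2+o(1)}$ where $g$ is flat (Theorem~\ref{thm:exp}). Here $u(x)$ is the probability that planar Brownian motion started at $x$ leaves a certain ellipse before it hits the set on which $g$ increases. We also find the exact exponent for the partially flat function and normal design that CW use in their simulations (Theorem~\ref{thm:normal}). In all of these results $g$ is fixed, and the estimator does not know where it is flat.

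\paragraph{Other related literature.}
Optimal NPIV rates over smoothness classes are due to Hall and Horowitz (2005), Chen and Reiss (2011), and Chen and Christensen (2018); they are logarithmic in the severely ill-posed case. Scaillet (2016) shows that shape constraints do not restore well-posedness in $L^2$, and Breunig and Chen (2024) develop adaptive tests of such constraints. We know of no earlier rates on flat parts in severely ill-posed NPIV models.

Several of our tools are borrowed. The connection between risk and a modulus of continuity goes back to Donoho and Liu (1991), and the function-by-function benchmark to Cai and Low (2015). Theorem~\ref{thm:stab} is a noisy, holomorphic counterpart of the Chebyshev--Markov--Stieltjes inequalities (Szeg\H{o}, 1975, Theorem 3.41.1). Its proof uses the Laplace transform construction of Graham and Vaaler (1981) and Holt and Vaaler (1996). Pauwels, Bach, and Vert (2018) study \eqref{eq:Lambda} with a Hilbert space penalty and call it a regularized Christoffel function. The evaluation of Christoffel functions by potential theory is classical (Stahl and Totik, 1992), and power laws with harmonic measure exponents are familiar in analytic continuation (Trefethen, 2020; Grabovsky and Hovsepyan, 2020).

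\paragraph{Notation.}
Increasing means non-decreasing, and increasing functions on $[0,1]$ are real-valued, hence bounded. We write $Df$ for the derivative of $f$, $df$ for its Stieltjes measure on $(0,1)$, and $V:=g(1)-g(0)$. The norm and inner product of $L^2[0,1]$ are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_2$ also denotes the operator norm. Sample averages are written $\Ep_n$. The standard normal cdf and density are $\Phi$ and $\varphi$. Positive constants $c,C$ may change from line to line.

\paragraph{Outline.}
Section~\ref{sec:mod} studies the population problem. Section~\ref{sec:risk} gives the error bounds, and Section~\ref{sec:rates} derives exact rates. The proofs are in the appendix.

\section{Local Ill-posedness under Monotonicity}\label{sec:mod}

In this section, we ask how far an increasing function can be from $g$ at one point if the two functions have almost the same moments. The following assumption is maintained throughout.

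\begin{assumption}[Model]\label{as:model}
(i) $g:[0,1]\to\mathbb R$ is increasing and $\|g\|_\infty<B$. (ii) $(X,W)$ has a square integrable density on $[0,1]^2$, and $0<c_W\le f_W\le C_W$. (iii) $\Ep[\varepsilon^2|W]\le\sigma^2$.
\end{assumption}

Let $(Th)(w):=\Ep[h(X)|W=w]f_W(w)$, and let $\G$ be the set of increasing functions from $[0,1]$ to $[-B,B]$. Define the \emph{local modulus}
\[
\omega(x,\delta):=\sup\{|h(x)-g(x)|:\ h\text{ increasing},\ \|T(h-g)\|_2\le\delta\},
\]
and let $\omega_B(x,\delta)\le\omega(x,\delta)$ be the same supremum over $h\in\G$. Since $\G$ is convex,
\begin{equation}\label{eq:concave}
\omega_B(x,\lambda\delta)\le\lambda\,\omega_B(x,\delta)\qquad\text{for }\lambda\ge1.
\end{equation}
The same inequality clearly holds for $\Lambda_\Omega$.

Call a domain $\Omega\subset\mathbb C$ \emph{admissible} if it is bounded, simply connected, symmetric about the real axis, and contains $[0,1]$. Let $d_\Omega$ be its diameter, and let $H^\infty(\Omega)$ be the space of bounded holomorphic functions on $\Omega$, with the sup-norm $\|\cdot\|_\Omega$. We measure the size of the moments of $h$ by
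\[
N_\Omega(h):=\sup\{|\langle h,D\phi\rangle|:\ \phi\in H^\infty(\Omega)\text{ real on }[0,1],\ \|\phi\|_\Omega\le1\}.
\]
We relate $N_\Omega(h)$ to $\|Th\|_2$ in the next two sections.

\begin{theorem}[Two-sided stability bound]\label{thm:stab}
Let $\Omega$ be admissible, $x\in(0,1)$, $\delta>0$, and $\kappa:=x(1-x)/d_\Omega^2$.
\begin{itemize}
\item[(i)] Every increasing $h$ with $N_\Omega(h-g)\le\delta$ satisfies $|h(x)-g(x)|\le3\kappa^{-2}\Lambda_\Omega(x,\delta)$.
\item[(ii)] If $\delta\le2B$, some $h\in\G$ with $N_\Omega(h-g)\le\delta$ satisfies $|h(x)-g(x)|\ge\kappa\Lambda_\Omega(x,\delta)/4$.
\end{itemize}
\end{theorem}

The theorem needs no regularity of $g$. For part (i), we show that $F$ in \eqref{eq:Lambda} can be taken to be a Blaschke product with real zeros. We then approximate the unit step at $x$ by a holomorphic function with error at most $|F|^2$. For part (ii), we compute by duality the largest jump at $x$ that the moments allow, and take an approximate square root of the dual variable.

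A simple choice of $F$ already shows that the slope that matters is the slope near $x$.

\begin{corollary}[Bound in terms of the local slope]\label{cor:slope}
Suppose that $g$ is Lipschitz with constant $\ell$ on $(x-r,x+r)\cap[0,1]$, and let $\beta:=2d_\Omega+2d_\Omega^2$. Then for all $k>0$,
\begin{equation}\label{eq:slope}
\Lambda_\Omega(x,\delta)\le\pi\ell/k+Ve^{-2kr^2}+\delta e^{\beta k}.
\end{equation}
If the Lipschitz condition holds on all of $[0,1]$, the middle term can be dropped.
\end{corollary}

\section{Non-asymptotic Pointwise Risk Bounds}\label{sec:risk}

We study two estimators. Fix $\alpha\in(0,1)$.

The first is the estimator $\hat g^c$ of CW. It minimizes the two-stage least squares criterion over the increasing functions in a $K$-dimensional sieve whose $L^2$-norm is at most $C_b$. Let $\tau_n$ be the supremum of $\|h\|_2/\|Th\|_2$ over the sieve, let $\xi_n$ bound the Euclidean norms of the vectors of basis functions, and let $v_n:=(K/(\alpha n)+\xi_n^2\log n/n)^{1/2}$. Whenever we refer to $\hat g^c$, we impose the conditions of Theorem 2 in CW and take $B\ge C_b\ge\|g\|_2$. We use these conditions only through the following inequality, which CW establish in the proof of that theorem: with probability at least $1-\alpha-n^{-1}$,
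\begin{equation}\label{eq:CWT}
\|T(\hat g^c-g)\|_2\le\delta_n^c:=C(v_n+\tau_n^{-1}K^{-s}).
\end{equation}

The second estimator needs only Assumption~\ref{as:model}, with $B$ known. For an orthonormal basis $\{q_j,j\ge1\}$ of $L^2[0,1]$, let
\[
\hat g\in\arg\min_{h\in\G}\sum_{j=1}^n\gamma_j\big(\Ep_n[q_j(W)(Y-h(X))]\big)^2,\qquad\gamma_j:=\frac1{j\log^2(j+1)}.
\]
This is a quadratic program in $h(X_1),\dots,h(X_n)$, and any minimizer can be used. The criterion aggregates many moments with fixed weights, in the spirit of Dom\'inguez and Lobato (2004). With $\Pi_J$ the projection on the span of $q_1,\dots,q_J$, set
\[
e_n:=4(\sigma+16B)\Big(\frac{C_W}{\alpha n}\Big)^{1/2},\qquad
\delta_n:=\min_{1\le J\le n}\Big\{\sqrt J\log(J+1)\,e_n+2B\|(I-\Pi_J)T\|_2\Big\}.
\]
Since $T$ is compact, $\delta_n\to0$. If $\|(I-\Pi_J)T\|_2$ decays faster than every power of $J$, then $\delta_n=n^{-1/2+o(1)}$. If it decays geometrically, then $\sqrt n\,\delta_n=O(\sqrt{\log n}\log\log n)$.

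The monotone IV assumption of CW is needed only for the last part of the next theorem.

\begin{assumption}[Monotone IV]\label{as:miv}
$F_{X|W}(x|w)$ is decreasing in $w$. There are $C_F>1$, $0<w_1<w_2<1$, and $0\le x_1<x_2\le1$ such that $F_{X|W}(x|w_1)\ge C_FF_{X|W}(x|w_2)$ for $x<x_2$, and $1-F_{X|W}(x|w_2)\ge C_F(1-F_{X|W}(x|w_1))$ for $x>x_1$.
\end{assumption}

Finally, let $\Theta_\Omega(\delta):=\sup\{N_\Omega(h):\|h\|_2\le2B,\ \|Th\|_2\le\delta\}$. This function depends on neither $g$ nor the sieve.

\begin{theorem}[Pointwise error bound]\label{thm:main}
Let $(\tilde g,\tilde\delta)$ be either $(\hat g^c,\delta_n^c)$ or $(\hat g,\delta_n)$. With probability at least $1-\alpha-n^{-1}$, the following statements hold together.
\begin{itemize}
\item[(i)] For all $x\in(0,1)$, $|\tilde g(x)-g(x)|\le\omega(x,\tilde\delta)$. For $\hat g$, one can replace $\omega$ by $\omega_B$.
\item[(ii)] For all $x\in(0,1)$ and all admissible $\Omega$,
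\[
|\tilde g(x)-g(x)|\le3\kappa^{-2}\Lambda_\Omega\big(x,\Theta_\Omega(\tilde\delta)\big).
\]
If $T$ is injective, then $\Theta_\Omega(\delta)\to0$ as $\delta\to0$.
\item[(iii)] Under Assumption~\ref{as:miv}, with $C$ depending only on $(c_W,C_F,w_1,w_2)$,
\[
\sup_{x_1<x<x_2}|\tilde g(x)-g(x)|\le\frac{C_F+1}{C_F-1}\,V+C\tilde\delta.
\]
For $\hat g$, one can replace $\tilde\delta$ by $e_n$ if $\sum_j\langle\psi,q_j\rangle^2/\gamma_j<\infty$ for all $\psi\in C_c^\infty(0,1)$; the constant then also depends on the basis.
\end{itemize}
\end{theorem}

Since $V\le\|Dg\|_\infty$ and $\tau_n^{-1}\le\|T\|_2$, part (iii) implies the first regime of \eqref{eq:CW}, in a stronger norm. For $\hat g$ with the cosine or Legendre basis, it also reduces $v_n+K^{-s}$ to a multiple of $n^{-1/2}$.

Parts (i) and (ii) remain informative when $g$ is far from constant. Suppose that $T$ is injective, as CW assume, and that $\tilde\delta\to0$, so that $\theta_n:=\Theta_\Omega(\tilde\delta)\to0$. Taking $F(z)=e^{-k(z-x)^2}$ with $k$ large shows that the bound in (ii) tends to zero at every continuity point of $g$. By Corollary~\ref{cor:slope} with $k=\log(1/\theta_n)/(\beta+2r^2)$, it is $O(1/\log(1/\theta_n))$ if $g$ is Lipschitz near $x$. It is $O(\theta_n^{2r^2/(\beta+2r^2)})$ if $g$ is constant on $(x-r,x+r)$. Thus, for every injective operator, the bound on flat parts is exponentially smaller than the general Lipschitz bound.

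Next, we show that the local modulus limits all estimators. For $h\in\G$, let $\Pr_h$ be the law of a sample from $(Y+\Ep[h(X)-g(X)|W],X,W)$. This is an NPIV model with regression function $h$ and the same first stage, and its error satisfies Assumption~\ref{as:model}(iii) with $\sigma+2B$ in place of $\sigma$. The true law is $\Pr_g$.

\begin{theorem}[Lower bound at every function]\label{thm:lower}
Suppose that, given $(X,W)$, the error $\varepsilon$ is normal with variance $\sigma_0^2>0$ and a mean that may depend on $(X,W)$. Let $\delta_n^0:=\sigma_0(c_W/n)^{1/2}$. For every $x\in(0,1)$ and every $n$, there is a continuous $h\in\G$ such that every estimator $\check g$ satisfies
\[
\max_{f\in\{g,h\}}\Pr_f\big(|\check g(x)-f(x)|\ge\omega_B(x,\delta_n^0)/3\big)\ge1/4.
\]
\end{theorem}

We therefore call $\omega_B(x,n^{-1/2})$ the \emph{local minimax rate} at $(g,x)$. By \eqref{eq:concave}, $\hat g$ attains it up to a factor of order $\sqrt n\,\delta_n$, for all $g$ and $x$ at once. The lower bound applies even to estimators that know $T$ and know that the truth is either $g$ or $h$.

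\begin{remark}[Smoothness]
The benchmark measures what monotonicity alone delivers, since no bound is placed on the derivatives of $h$. The second regime of \eqref{eq:CW} exploits smoothness instead. It remains valid alongside Theorem~\ref{thm:main}, and it can give a faster rate than $1/\log n$ when $g$ is smooth and $K$ is well chosen.
\end{remark}

\section{Exact Rates in Severely Ill-posed Models}\label{sec:rates}

We now compute the local modulus in two settings. The first is described by a link condition of the kind used by Chen and Reiss (2011). Let $\{\Le_k,k\ge0\}$ be the orthonormal Legendre polynomials on $[0,1]$.

\begin{assumption}[Exponential ill-posedness]\label{as:link}
There is $R>1$ with the following property. For all $1<R_1<R<R_2$ there are $c,C>0$ such that, for all $h\in L^2[0,1]$,
\[
c\sum_{k\ge0}R_2^{-2k}\langle h,\Le_k\rangle^2\le\|Th\|_2^2\le C\sum_{k\ge0}R_1^{-2k}\langle h,\Le_k\rangle^2.
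\]
\end{assumption}

\begin{example}[Legendre design]\label{ex:leg}
Let $f_{X,W}(x,w)=1+\frac14\Le_1(x)\Le_1(w)+\eta\sum_{k\ge2}R^{-k}\Le_k(x)\Le_k(w)$ with small $\eta>0$. This is a positive density with uniform marginals, and Assumption~\ref{as:link} holds. Since $D_wF_{X|W}(x|w)=-x(1-x)(3/2+O(\eta))$ uniformly, Assumption~\ref{as:miv} holds too whenever $0<x_1<x_2<1$. With $q_j=\Le_{j-1}$, the norm $\|(I-\Pi_J)T\|_2$ decays geometrically.
\end{example}

Let $E_R$ be the open ellipse with foci $0$ and $1$ whose semi-axes sum to $R/2$. Let $S\subset[0,1]$ be the closed support of $dg$, so that $x\notin S$ means that $g$ is constant near $x$. For such $x$, define the harmonic measure
\[
u(x):=\Pr(\text{planar Brownian motion started at $x$ leaves $E_R$ before it hits $S$}).
\]
Note that $u(x)>0$, because the path can leave without touching the real axis outside a small neighborhood of $x$.

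\begin{theorem}[Exponentially ill-posed models]\label{thm:exp}
Let Assumption~\ref{as:link} hold, and fix $x\in(0,1)$. As $\delta\to0$, the following statements hold for $\omega$ and also for $\omega_B$.
\begin{itemize}
\item[(i)] For every $g$, $\omega(x,\delta)=\Lambda_{E_R}(x,\delta)\,\delta^{o(1)}$.
\item[(ii)] If $c\,dt\le dg\le C\,dt$ near $x$, then $\omega(x,\delta)\asymp1/\log(1/\delta)$.
\item[(iii)] If $x\notin S$, then $\omega(x,\delta)\le\delta^{u(x)+o(1)}$. If, in addition, $S$ is a finite union of nondegenerate intervals on which $Dg>0$ almost everywhere, then $\omega(x,\delta)=\delta^{u(x)+o(1)}$.
\end{itemize}
\end{theorem}

The global nature of the inversion is visible in part (iii): the exponent depends on the whole set $S$. But it does not depend on how steep $g$ is on $S$, and it is never zero.

The second setting is the leading example of CW.

\begin{example}[Normal design]\label{ex:normal}
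Let $(\Phi^{-1}(X),\Phi^{-1}(W))$ be standard bivariate normal with correlation $\rho\in(0,1)$, and let $\{\He_k,k\ge0\}$ be the Hermite polynomials that are orthonormal with respect to $\varphi$. Then $T$ is self-adjoint, with eigenfunctions $\He_k\circ\Phi^{-1}$ and eigenvalues $\rho^k$. With $q_j=\He_{j-1}\circ\Phi^{-1}$, we have $\|(I-\Pi_J)T\|_2=\rho^J$.
\end{example}

For this design, define
\[
p_1:=\frac{2+\rho^2}{1+\rho^2},\quad p_2:=\frac{2-\rho^2}{1-\rho^2},\quad A:=\sqrt{p_1p_2},\quad\vartheta:=\operatorname{artanh}\sqrt{p_1/p_2},\quad c_\rho:=\sqrt{A/\vartheta}.
\]

\begin{theorem}[Normal design]\label{thm:normal}
In Example~\ref{ex:normal}, let $g$ be Lipschitz on $[0,1]$ and constant on $[\underline x,\overline x]\subset(0,1)$. Suppose that $Dg(t)\ge c\operatorname{dist}(t,[\underline x,\overline x])^\nu$ almost everywhere, for some $c,\nu>0$. Fix $x\in(\underline x,\overline x)$ and let
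\[
d(x):=\big\{(\Phi^{-1}(x)-\Phi^{-1}(\underline x))(\Phi^{-1}(\overline x)-\Phi^{-1}(x))\big\}^{1/2}.
\]
Then, as $\delta\to0$, both $\omega(x,\delta)$ and $\omega_B(x,\delta)$ equal $\exp\{-(c_\rho d(x)+o(1))\sqrt{2\log(1/\delta)}\}$.
\end{theorem}

Model 2 in the simulation study of CW satisfies these conditions with $\nu=1$, and its errors satisfy the condition of Theorem~\ref{thm:lower}. Substituting the last two theorems into Theorem~\ref{thm:main}(i) gives the following rates.

\begin{corollary}[Rates for a fixed regression function]\label{cor:rates}
Let $\tilde g$ be either estimator, and suppose that $\tilde\delta=n^{-1/2+o(1)}$. With probability at least $1-\alpha-n^{-1}$,
\[
|\tilde g(x)-g(x)|\le
\begin{cases}
C/\log n&\text{in the setting of Theorem~\ref{thm:exp}(ii)},\\
n^{-u(x)/2+o(1)}&\text{in the setting of Theorem~\ref{thm:exp}(iii)},\\
\exp\{-(c_\rho d(x)+o(1))\sqrt{\log n}\}&\text{in the setting of Theorem~\ref{thm:normal}}.
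\end{cases}
\]
These are the local minimax rates, in the second case under the additional condition on $S$.
\end{corollary}

The condition on $\tilde\delta$ holds for $\hat g$ in both examples. It holds for $\hat g^c$ if $K+\xi_n=n^{o(1)}$ and $\tau_n\ge\sqrt n$. For such $K$ and a nonconstant $g$, the bound \eqref{eq:CW} does not tend to zero.

\begin{remark}[The gain is due to monotonicity]
Let Assumption~\ref{as:link} hold, fix an integer $s\ge1$, and let $h_k(t):=k^{-s}\Re e^{ik(t-x)-k(t-x)^2}$ for $k\ge1$. The first $s$ derivatives of $h_k$ are bounded uniformly in $k$, and $h_k(x)=k^{-s}$. Moving the path of integration from $[0,1]$ to the other three sides of a thin rectangle above it gives $N_\Omega(h_k)\le Ce^{-ck}$. Hence $\|Th_k\|_2\le Ce^{-ck}$ by Lemma~\ref{lem:link} below. Taking $k$ to be a large multiple of $\log n$ in the proof of Theorem~\ref{thm:lower} shows that no estimator beats $(\log n)^{-s}$ at both $g$ and $g+h_k$. With smoothness in place of monotonicity, the local minimax rate is therefore logarithmic even on flat parts.
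\end{remark}

\begin{remark}[Singular values do not determine the gain]
For $R=1/\rho$, the operators in Examples~\ref{ex:leg} and \ref{ex:normal} have singular values of the same order. Yet the rate on flat parts is polynomial only in the first.
\end{remark}

CW also ask for tight bounds on their restricted sieve measure of ill-posedness at all slopes $a$. Its population version, which dominates the sieve version, is
\[
\tau(a):=\sup\{1/\|Th\|_2:\ \|h\|_{2,t}=1,\ t\mapsto h(t)+at\text{ is increasing}\}.
\]
They bound $\tau(a)$ for small $a$. Theorem~\ref{thm:stab} gives its order of growth on the logarithmic scale.

\begin{corollary}[Restricted measure of ill-posedness]\label{cor:tau}
Under Assumption~\ref{as:link}, $\tau(a)$ is finite for all $a$, and $\log\tau(a)\asymp a$ as $a\to\infty$.
\end{corollary}

\appendix

\section{Proofs for Section~\ref{sec:mod}}

Facts (T1)--(T4) are stated in Appendix~\ref{app:tools}. Let $\chi$ be the conformal map of $\Omega$ onto the unit disc with $\chi(x)=0$ and $D\chi(x)>0$. By symmetry, it is real and increasing on $[0,1]$. The Schwarz lemma applied to $(\chi^{-1}-x)/d_\Omega$ gives $|\chi(t)|\ge|t-x|/d_\Omega$, so that
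\begin{equation}\label{eq:kappa}
|\chi(0)\chi(1)|\ge\kappa.
\end{equation}
For $|a|<1$, let $b_a:=(a-\chi)/(1-\bar a\chi)$. Then $|b_a|\le1$ on $\Omega$ and $b_a(x)=a$.

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
\emph{Part (i).} We first show that
\begin{equation}\label{eq:real}
\Lambda_\Omega(x,\delta)\ge\inf_b\frac{\int|b|^2dg+\delta}{|b(x)|^2},
\end{equation}
where $b$ ranges over finite, possibly empty, products of factors $b_a$ with real $a\ne0$. If complex $a$ are allowed, \eqref{eq:real} follows by applying (T2) to $F/\|F\|_\Omega$. For $t\in[0,1]$,
\[
|b_a(t)|^2=1-\frac{(1-\chi(t)^2)(1-|a|^2)}{1-2\chi(t)\Re a+|a|^2\chi(t)^2}.
\]
For fixed $|a|$, this expression is concave in $\Re a\in[-|a|,|a|]$, and it is constant when $t=x$. So replacing $a$ by one of $\pm|a|$ does not increase the ratio in \eqref{eq:real}. Doing this for one factor at a time proves \eqref{eq:real}.

Fix such a product $b$, and set $\tilde b:=b\,b_{\chi(0)}b_{\chi(1)}$ and $P:=\tilde b^2/\tilde b(x)^2$. Then $P\ge0$ on $[0,1]$, $P(0)=P(1)=0$, and $|P|\le\kappa^{-2}|b|^2/b(x)^2$ by \eqref{eq:kappa}. The variable $s=\log\frac{1+\chi}{1-\chi}$ maps $\Omega$ onto the strip $|\Im s|<\pi/2$. It is increasing on $[0,1]$ and vanishes at $x$. For $a=\pm\tanh(\lambda/2)$ with $\lambda>0$, and $|\Re s|<\lambda$,
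\[
\frac a{b_a}=|a|\coth\frac{\lambda\mp s}2=|a|\Big(1+2\sum_{k\ge1}e^{-k\lambda}e^{\pm ks}\Big).
\]
This series has positive coefficients and equals one at $s=0$, so it is a moment generating function. The same is then true of the product $1/P$. Lemma~\ref{lem:step} yields $\Gamma\in H^\infty(\Omega)$ with $\|\Gamma\|_\Omega\le1+\|P\|_\Omega\le2\|P\|_\Omega$ such that $(P,\Gamma)$ satisfies the conditions of Lemma~\ref{lem:sandwich} on $(0,1)$. Therefore
\[
|h(x)-g(x)|\le2\int P\,dg+3\delta\|P\|_\Omega\le3\kappa^{-2}\,\frac{\int b^2dg+\delta}{b(x)^2},
\]
and \eqref{eq:real} gives the claim.

\emph{Part (ii).} We first show that every $f\in H^\infty(\Omega)$ with $f\ge0$ on $[0,1]$ and $f(x)\ge1$ satisfies
\begin{equation}\label{eq:root}
\int f\,dg+\delta\|f\|_\Omega\ge\kappa\Lambda_\Omega(x,\delta).
\end{equation}
By (T2), $|f|=|f_0|\prod_j|b_{a_j}|$, where $f_0$ has no zeros and $\|f_0\|_\Omega=\|f\|_\Omega$. Select the following among the $a_j$, counted with multiplicity:
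\begin{itemize}
\item one member of each non-real conjugate pair;
\item half of the copies of each zero in $(\chi(0),\chi(1))$, where all multiplicities are even;
\item the first, third, fifth, \dots\ zeros in $[\chi(1),1)$, ordered by modulus, and likewise in $(-1,\chi(0)]$.
\end{itemize}
Let $F$ be $\sqrt{f_0}$ times the Blaschke product of the selected zeros. On $[0,1]$, the first two groups contribute equally to $|F|^2$ and to $f$. Let $a_1\le a_2\le\cdots$ be the zeros in $[\chi(1),1)$. For $t\in[0,1]$, the numbers $|b_{a_j}(t)|$ increase with $j$ and are at most one. Hence
\[
\prod_{j\text{ odd}}|b_{a_j}(t)|^2\le\prod_j|b_{a_j}(t)|,\qquad\prod_{j\text{ odd}}a_j^2\ge\chi(1)\prod_ja_j.
\]
The zeros in $(-1,\chi(0)]$ are treated in the same way. Thus $|F|^2\le f$ on $[0,1]$, $\|F\|_\Omega^2\le\|f\|_\Omega$, and $|F(x)|^2\ge\kappa$ by \eqref{eq:kappa}. Using $F/F(x)$ in \eqref{eq:Lambda} proves \eqref{eq:root}.

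Now apply Lemma~\ref{lem:dual} to the functions $\phi\in H^\infty(\Omega)$ that are real on $[0,1]$, with $|\phi|_*=\|\phi\|_\Omega$. Let $f=\phi+m$ be feasible in that lemma. Since $\mu$ has mass $2B$,
\[
\|f\|_\Omega\le2\|\phi\|_\Omega+\min_{[0,1]}f\le2\|\phi\|_\Omega+(2B)^{-1}\int f\,d\mu.
\]
As $\delta\le2B$ and $dg\le\mu$, \eqref{eq:root} gives $\kappa\Lambda_\Omega(x,\delta)\le2(\int f\,d\mu+\delta\|\phi\|_\Omega)$. So $\mathcal J\ge\kappa\Lambda_\Omega(x,\delta)/2$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:step}
Let $P$ be holomorphic on a strip $|\Im s|<y_0\le\infty$ and real on $\mathbb R$. Suppose that, for some $\eta>0$ and some real random variable $U$, $\Ep[e^{sU}]$ exists and equals $1/P(s)$ when $|\Re s|<\eta$. Then there is a function $\Gamma$, holomorphic on the strip and real on $\mathbb R$, with $|\Gamma|\le|P|$ for $\Re s\le0$ and $|1-\Gamma|\le|P|$ for $\Re s\ge0$.
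\end{lemma}

\begin{proof}
Set $\Gamma(s):=P(s)\Ep[e^{sU}1\{U\ge0\}]$ for $\Re s<\eta$, and $\Gamma(s):=1-P(s)\Ep[e^{sU}1\{U<0\}]$ for $\Re s>-\eta$. Both expressions are holomorphic, and they agree on the overlap. The first expectation has modulus at most one when $\Re s\le0$, and so does the second when $\Re s\ge0$.
\end{proof}

\begin{lemma}\label{lem:sandwich}
Let $I$ be an open interval containing $x$, and let $P,\Gamma\in C^1(I)$ be real with integrable derivatives. Suppose that $P$ tends to zero at both ends of $I$, that $|\Gamma(t)|\le P(t)$ for $t\le x$, and that $|1-\Gamma(t)|\le P(t)$ for $t\ge x$. Then all bounded increasing functions $g,h$ on $I$ satisfy
\[
|h(x)-g(x)|\le2\int_IP\,dg+\Big|\int_I(h-g)D\Gamma\,dt\Big|+\Big|\int_I(h-g)DP\,dt\Big|.
\]
\end{lemma}

\begin{proof}
The function $\Gamma$ tends to $0$ at the left end of $I$ and to $1$ at the right end. For bounded increasing $f$, integration by parts gives
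\begin{equation}\label{eq:parts}
f(x)-\int fD\Gamma\,dt=\int(\Gamma-\iota)\,df,
\end{equation}
where $\iota(t)=1\{t>x\}$ for $t\ne x$, and $\iota(x)\in[0,1]$ accounts for a possible jump of $f$ at $x$. Since $|\Gamma-\iota|\le P$, the right side is at most $\int P\,df$ in absolute value. Apply this to $g$ and to $h$, and use $\int P\,dh=\int P\,dg-\int(h-g)DP\,dt$.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $\mathcal F$ be a linear space of real, absolutely continuous functions on $[0,1]$ with a norm $|\cdot|_*$. Let $\mu$ be $dg$ plus atoms of size $B+g(0+)$ at $0$ and $B-g(1-)$ at $1$. Define
\[
\mathcal J:=\inf\Big\{\int(\phi+m)\,d\mu+\delta|\phi|_*:\ \phi\in\mathcal F,\ m\in\mathbb R,\ \phi+m\ge0,\ \phi(x)+m\ge1\Big\}.
\]
Then some $h\in\G$ satisfies $|h(x)-g(x)|\ge\mathcal J/2$ and $|\langle h-g,D\phi\rangle|\le\delta|\phi|_*$ for all $\phi\in\mathcal F$.
\end{lemma}

\begin{proof}
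Let $\mu'$ range over the nonnegative measures of mass $2B$ on $[0,1]$, a convex and weakly compact set. The function
\[
\mathcal K(\mu',\phi):=\mu'(\{x\})-\int\phi\,d(\mu'-\mu)+\delta|\phi|_*
\]
is affine and upper semicontinuous in $\mu'$, and convex in $\phi$. By the minimax theorem of Fan (1953), $\max_{\mu'}\inf_\phi\mathcal K=\inf_\phi\max_{\mu'}\mathcal K$. The inner maximum on the right equals $\int(\phi+m)\,d\mu+\delta|\phi|_*$ with $m=\max_t(1\{t=x\}-\phi(t))$, which is the smallest feasible $m$. So the common value is $\mathcal J\ge0$.

For a maximizing $\mu'$, the infimum over $\phi$ is finite. By homogeneity, $|\int\phi\,d(\mu'-\mu)|\le\delta|\phi|_*$ for all $\phi$, and $\mu'(\{x\})=\mathcal J$. The function $h(t):=-B+\mu'([0,t])$ satisfies $\langle h-g,D\phi\rangle=-\int\phi\,d(\mu'-\mu)$. Redefine $h(x)$ as whichever of $h(x-)$ and $h(x+)$ is farther from $g(x)$.
\end{proof}

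\begin{proof}[Proof of Corollary~\ref{cor:slope}]
Take $F(z)=e^{-k(z-x)^2}\sin(k(z-x))/(k(z-x))$. Then $\int_{\mathbb R}F^2dt\le\pi/k$, and $F(t)^2\le e^{-2kr^2}$ for real $t$ with $|t-x|\ge r$. Also $|F(t+iy)|\le e^{k|y|+ky^2}$, so $\|F\|_\Omega^2\le e^{\beta k}$.
\end{proof}

\section{Proofs for Section~\ref{sec:risk}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:CWT} and Lemma~\ref{lem:emp}, we may assume that $\|T(\tilde g-g)\|_2\le\tilde\delta$ and, for $\hat g$, that \eqref{eq:emp} holds. This gives (i). Since $\|\tilde g-g\|_2\le2B$, we have $N_\Omega(\tilde g-g)\le\Theta_\Omega(\tilde\delta)$, and the bound in (ii) follows from Theorem~\ref{thm:stab}(i).

If $T$ is injective, $\|h_k\|_2\le2B$, and $Th_k\to0$, then $h_k\to0$ weakly. The set $\{D\phi:\|\phi\|_\Omega\le1\}$ is relatively compact in $L^2[0,1]$ by Montel's theorem. Hence $N_\Omega(h_k)\to0$, which shows that $\Theta_\Omega(\delta)\to0$.

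For (iii), fix nonzero, nonnegative $\psi_1\in C_c^\infty(0,w_1)$ and $\psi_2\in C_c^\infty(w_2,1)$, and rescale them so that $\Ep[\psi_i(W)]=1$. Let $M_i(f):=\langle Tf,\psi_i\rangle$ and $F_i(t):=\Ep[\psi_i(W)1\{X\le t\}]$. Put $\lambda:=1/(C_F-1)$. Assumption~\ref{as:miv} gives $F_1\ge F_2$, and also
\[
F_2\le\lambda(F_1-F_2)\text{ on }(0,x_2),\qquad1-F_1\le\lambda(F_1-F_2)\text{ on }(x_1,1).
\]
For increasing $f$, let $\Delta(f):=M_2(f)-M_1(f)=\int(F_1-F_2)\,df$. Identity \eqref{eq:parts} holds with $F_i$ in place of $\Gamma$, so for $x\in(x_1,x_2)$,
\[
f(x)-M_2(f)\le\int_{(0,x]}F_2\,df\le\lambda\Delta(f),\qquad M_1(f)-f(x)\le\int_{[x,1)}(1-F_1)\,df\le\lambda\Delta(f).
\]
Applying these inequalities to $\tilde g$ and $g$ yields
\[
|\tilde g(x)-g(x)|\le(1+2\lambda)\Big(\Delta(g)+\max_i|M_i(\tilde g-g)|\Big).
\]
Here $\Delta(g)\le V$ and $|M_i(\tilde g-g)|\le\|\psi_i\|_2\tilde\delta$.

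Finally, $\sum_{j>n}\gamma_j\langle T(\hat g-g),q_j\rangle^2\le4B^2C_W\gamma_n\le e_n^2$. Together with \eqref{eq:emp} and the Cauchy--Schwarz inequality, this gives $M_i(\hat g-g)^2\le2e_n^2\sum_j\langle\psi_i,q_j\rangle^2/\gamma_j$.
\end{proof}

\begin{lemma}\label{lem:emp}
With probability at least $1-\alpha$,
\begin{equation}\label{eq:emp}
\sum_{j\le n}\gamma_j\langle T(\hat g-g),q_j\rangle^2\le e_n^2,
\end{equation}
and consequently $\|T(\hat g-g)\|_2\le\delta_n$.
\end{lemma}

\begin{proof}
Let $Z:=(\gamma_j^{1/2}q_j(W))_{j\le n}$. Since $\sum_j\gamma_j<4$, we have $\Ep\|Z\|^2\le4C_W$. Write $\hat m(h):=\Ep_n[Z(Y-h(X))]$, let $m(h)$ be its expectation, and let $\mathcal D:=\sup_{h\in\G}\|\hat m(h)-m(h)\|$. As $m(g)=0$ and $\hat g$ minimizes $\|\hat m\|$, we get $\|m(\hat g)\|\le2\mathcal D$. The left side of \eqref{eq:emp} is $\|m(\hat g)\|^2$.

The representation $g-h=\int_{-B}^B(1\{g>s\}-1\{h>s\})\,ds$ gives
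\[
\mathcal D\le\|\Ep_n[Z\varepsilon]\|+4B\sup_I\|(\Ep_n-\Ep)[Z1\{X\in I\}]\|,
\]
where $I$ ranges over the intervals $(t,1]$ and $[t,1]$. The first term has second moment at most $4\sigma^2C_W/n$. After symmetrization, and conditionally on the data, the supremum is a maximum of norms of partial sums of independent symmetric vectors. Symmetrization and Doob's inequality each cost a factor of four, so its second moment is at most $64C_W/n$. Thus $(\Ep\mathcal D^2)^{1/2}\le(2\sigma+32B)(C_W/n)^{1/2}$, and Markov's inequality gives \eqref{eq:emp}.

For $J\le n$, \eqref{eq:emp} implies $\|\Pi_JT(\hat g-g)\|_2\le\gamma_J^{-1/2}e_n$. The last claim follows because $\|\hat g-g\|_2\le2B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $h\in\G$ with $\|T(h-g)\|_2<\delta_n^0$ and $|h(x)-g(x)|>\frac23\omega_B(x,\delta_n^0)$. The first inequality can be made strict by moving $h$ slightly towards $g$. If $h(x)>g(x)$, extend $h$ by the value $B$ to the right and replace $h(t)$ by its average over $[t,t+\eta]$. Otherwise, extend it by $-B$ to the left and average over $[t-\eta,t]$. For small $\eta$, this makes $h$ continuous and preserves both inequalities.

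The Kullback--Leibler divergence between $\Pr_h$ and $\Pr_g$ is at most $n\|T(h-g)\|_2^2/(2\sigma_0^2c_W)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two events $\{|\check g(x)-f(x)|<\omega_B(x,\delta_n^0)/3\}$, $f\in\{g,h\}$, are disjoint. So the two error probabilities sum to at least $1/2$.
\end{proof}

\section{Proofs for Section~\ref{sec:rates}}

Throughout this section, $L:=\log(1/\delta)$, $\delta$ is small, and constants do not depend on $\delta$.

\begin{lemma}\label{lem:link}
Under Assumption~\ref{as:link}, for $1<R_1<R<R_2$ there are $c,C>0$ such that $cN_{E_{R_2}}(h)\le\|Th\|_2\le CN_{E_{R_1}}(h)$ for all $h\in L^2[0,1]$.
\end{lemma}

\begin{proof}
Let $R<R'<R''<R_2$. If $\|\phi\|_{E_{R_2}}\le1$, then $\|D\phi\|_{E_{R''}}\le C$, so $|\langle D\phi,\Le_k\rangle|\le C(R'')^{-k}$ by (T1). The Cauchy--Schwarz inequality and Assumption~\ref{as:link} with $R'$ give the first bound.

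Now let $R_1<R'<R$ and $\Sigma:=\sum_k(R')^{-2k}\langle h,\Le_k\rangle^2$. Define $\phi$ by $\phi(0)=0$ and $D\phi=\sum_k(R')^{-2k}\langle h,\Le_k\rangle\Le_k$. By (T1), $|\Le_k|\le\sqrt{2k+1}\,R_1^k$ on $E_{R_1}$, so $\|\phi\|_{E_{R_1}}\le C\Sigma^{1/2}$. Hence $\Sigma=\langle h,D\phi\rangle\le C\Sigma^{1/2}N_{E_{R_1}}(h)$, while $\|Th\|_2^2\le C\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Write $\Lambda_R$ for $\Lambda_{E_R}(x,\delta)$; it increases with $R$. By Theorem~\ref{thm:stab} and Lemma~\ref{lem:link}, for $1<R_1<R<R_2$,
\begin{equation}\label{eq:sandwich}
c\Lambda_{R_1}\le\omega_B(x,\delta)\le\omega(x,\delta)\le C\Lambda_{R_2}.
\end{equation}

\emph{Part (i).} Take $F$ with $F(x)=1$ and $\int|F|^2dg+\delta M^2\le2\Lambda_{R_1}$, where $M:=\|F\|_{E_{R_1}}$. Since $\Lambda_{R_1}\le V+\delta$, we have $M^2\le C/\delta$. Let $F_m$ be the Chebyshev partial sum of $F$ of degree $m:=\lceil L/\log R_1\rceil$. By (T1),
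\begin{equation}\label{eq:trunc}
\sup_{[0,1]}|F-F_m|\le CM\delta\le C\sqrt\delta,\qquad\|F_m\|_{E_{R_2}}\le CM(R_2/R_1)^m.
\end{equation}
Thus $|F_m(x)|\ge1/2$ and $\int|F_m|^2dg\le2\int|F|^2dg+CM^2\delta^2$. Using $F_m/F_m(x)$ in \eqref{eq:Lambda} gives
\[
\Lambda_{R_2}\le C\delta^{-2\log(R_2/R_1)/\log R_1}\Lambda_{R_1}.
\]
The exponent is arbitrarily close to zero when $R_1$ and $R_2$ are close to $R$, so (i) follows from \eqref{eq:sandwich}.

\emph{Part (ii).} The upper bound follows from \eqref{eq:sandwich} and \eqref{eq:slope} with $k=L/(2\beta)$. For the lower bound, let $I$ be an interval centered at $x$ on which $dg\ge c\,dt$, and let $F$ and $F_m$ be as above. The orthonormal Legendre polynomials of $I$ are uniformly bounded at its midpoint, so $1/4\le|F_m(x)|^2\le Cm\int_I|F_m|^2dt$. By \eqref{eq:trunc}, $2\Lambda_{R_1}\ge c\int_I|F|^2dt\ge c/L-C\delta$.

\emph{Part (iii).} By (i), it suffices to evaluate $\Lambda_R$. Let $\Omega=E_R$. If $S$ is empty, then $u(x)=1$ and $\Lambda_R=\delta$. Otherwise, let $S'$ be the closed $\eta$-neighborhood of $S$ in $\mathbb R$. For small $\eta$, it is a finite union of nondegenerate intervals in $\Omega\setminus\{x\}$. Define $u'$ as $u$, with $S'$ in place of $S$. The Brownian path up to its exit time is compact, so $u'(x)\uparrow u(x)$ as $\eta\downarrow0$.

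The Green function of $\Omega$ is $G(z,t)=-\log|b_{\chi(t)}(z)|$. By (T3), there is a finite measure $\varrho$ on $S'$ such that $\int G(z,t)\,d\varrho(t)$ equals one on $S'$ and $1-u'(x)$ at $x$. For each $L$, choose finitely many points $t_j\in S'$, with repetitions allowed, so that the measures $\varrho_L$ placing mass $2/L$ at each $t_j$ converge weakly to $\varrho$. Then $b:=\prod_jb_{\chi(t_j)}$ satisfies
\[
|b(z)|^2=\exp\Big(-L\int G(z,t)\,d\varrho_L(t)\Big).
\]
As $G(x,\cdot)$ is continuous on $S'$, $|b(x)|^2=\delta^{1-u'(x)+o(1)}$. For each $M$, the kernel $\min(G,M)$ is continuous on $S'\times S'$, so its $\varrho_L$-integral converges to its $\varrho$-integral uniformly on $S'$. By Dini's theorem, the latter tends to one uniformly as $M\to\infty$. Hence $\sup_{S'}|b|^2\le\delta^{1+o(1)}$. Using $b/b(x)$ in \eqref{eq:Lambda} gives $\Lambda_R\le\delta^{u'(x)+o(1)}$. Letting $\eta\downarrow0$ proves the upper bound.

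For the lower bound, take $F$ with $F(x)=1$ and $\lambda:=\int|F|^2dg+\delta\|F\|_\Omega^2\le2\Lambda_R$. The set $S_\delta:=\{t\in S:|F(t)|^2>\lambda L\}$ has $dg$-measure at most $1/L$. Let $\varpi$ be the harmonic measure of $\Omega\setminus S$ at $x$. On $S$, it is absolutely continuous with respect to Lebesgue measure by (T3), and hence with respect to $dg$. Therefore $\varpi(S_\delta)\to0$. Since $\log|F|^2$ is subharmonic and bounded above by $\log\lambda+L$,
\[
0=\log|F(x)|^2\le\log\lambda+\log L+L\big(u(x)+\varpi(S_\delta)\big).
\]
Thus $\lambda\ge\delta^{u(x)+o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
We work on the normal scale and write $f^*:=f\circ\Phi$. Let $t_1<t_0<t_2$ be the images of $\underline x,x,\overline x$ under $\Phi^{-1}$, and let $d:=d(x)$. For $z=t+iy$, put $Q(z):=(p_2y^2-p_1t^2)/2$. We will use $A>1$, $A\tanh\vartheta=p_1$, $A\coth\vartheta=p_2$, and
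\begin{equation}\label{eq:Q}
2Q(z)+2\Re z^2=\frac{\rho^2t^2}{1+\rho^2}+\frac{\rho^2y^2}{1-\rho^2}.
\end{equation}
Define $\zeta=\zeta(z)$ by $\zeta^2=(z-t_1)(z-t_2)$, so that $\zeta(t_0)=\pm id$. Only even functions of $\zeta$ appear below. Since $\zeta^2-(z-\frac{t_1+t_2}2)^2$ is constant, the sign can be chosen so that $|\zeta-z|\le C$.

\emph{Step 1: a class of test functions.} Suppose that $\phi$ is entire and $|D\phi(z)e^{-z^2/2}|\le Me^{Q(z)-\eta|z|^2}$ for some $\eta>0$. By \eqref{eq:Q} and (T4), $D\phi/\varphi=\sum_kc_k\He_k$ with $\sum_k\rho^{-2k}|c_k|^2\le C_\eta^2M^2$. The spectral decomposition in Example~\ref{ex:normal} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:test}
\Big|\int_{\mathbb R}f^*D\phi\,dt\Big|\le C_\eta M\|Tf\|_2\qquad\text{for all }f\in L^2[0,1].
\end{equation}

\emph{Step 2: upper bound on $\omega$.} Fix $\vartheta'>\vartheta$, and let $k$ be the largest even integer with $2k\vartheta'\le L$. Define
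\[
\mathcal E(\zeta):=\He_k(\sqrt A\,\zeta)^2e^{-A\zeta^2/2},\qquad P(z):=e^{(z^2-t_0^2)/2}\,\mathcal E(\zeta(z))/\mathcal E(id).
\]
The real, even function $\psi(y):=\He_k(iy)e^{y^2/4}$ solves $D^2\psi=(k+\frac12+\frac{y^2}4)\psi$, and $\psi(0)^2=2^{-k}\binom k{k/2}\ge1/(k+1)$. Comparison with $\cosh(\sqrt k\,y)$ gives
\begin{equation}\label{eq:growth}
\mathcal E(id)\ge\frac{e^{2d\sqrt{Ak}}}{4(k+1)}.
\end{equation}
The zeros of $\He_k$ are real and nonzero. Hence $P(t_0+s)=e^{-(A-1)s^2/2-s_0s}\prod_{j\ge1}(1-s/s_j)^2$ for a real $s_0$ and finitely many real, nonzero $s_j$. So $1/P(t_0+s)$ is the moment generating function of a normal variable plus independent multiples of exponential variables. Lemma~\ref{lem:step} yields an entire $\Gamma$ with $|\Gamma|\le|P|$ for $\Re z\le t_0$ and $|1-\Gamma|\le|P|$ for $\Re z\ge t_0$. Also, $|P|\ge1$ on the line $\Re z=t_0$, where $1/P$ is a characteristic function.

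Mehler's formula (T4) with $\theta=e^{-2\vartheta'}$ shows that, for some $\eta=\eta(\vartheta')>0$,
\[
|\mathcal E(\zeta)|\le Ce^{2k\vartheta'}\exp\Big(\frac A2\big((\Im\zeta)^2\coth\vartheta'-(\Re\zeta)^2\tanh\vartheta'\big)\Big)\le\frac C\delta\,e^{Q(\zeta)-3\eta|\zeta|^2}.
\]
Since $|\zeta-z|\le C$, we get $|P(z)e^{-z^2/2}|\le Me^{Q(z)-2\eta|z|^2}$ with $M:=C/(\delta\mathcal E(id))$. On any disc of radius one, at least one of $\Gamma$ and $1-\Gamma$ is bounded by twice the supremum of $|P|$ over the disc. Indeed, if the disc meets the line $\Re z=t_0$, that supremum is at least one. By Cauchy's estimate, both $P$ and $\Gamma$ satisfy the condition of Step 1 with $CM$ in place of $M$.

The measure $dg^*$ vanishes on $[t_1,t_2]$ and is at most $Ce^{-t^2/2}dt$ elsewhere. Outside $[t_1,t_2]$, $\zeta$ is real and $|dt/d\zeta|\le1$. Since $\int_{\mathbb R}\mathcal E=\sqrt{2\pi/A}$, it follows that $\int P\,dg^*\le C/\mathcal E(id)$. Lemma~\ref{lem:sandwich} on $\mathbb R$, together with \eqref{eq:test} and \eqref{eq:growth}, gives
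\[
\omega(x,\delta)\le C/\mathcal E(id)\le CL\exp\big(-d\sqrt{2AL/\vartheta'}\big).
\]
As $\vartheta'>\vartheta$ is arbitrary, the upper bound follows.

\emph{Step 3: duality.} Apply Lemma~\ref{lem:dual} to the functions $\phi_\psi(t):=\Ep[\psi(W)1\{X\le t\}]$, $\psi\in L^2[0,1]$, with $|\phi_\psi|_*:=\|\psi\|_2$. Since $\langle f,D\phi_\psi\rangle=\langle Tf,\psi\rangle$, we get $\omega_B(x,\delta)\ge\mathcal J/2$. Let $(\phi_\psi,m)$ be feasible in that lemma, and let $\lambda>0$ be the value of the objective. We need a lower bound on $\lambda$, so we may assume that $\lambda$ is below a small constant.

Writing $\psi^*=\sum_k\psi_k\He_k$, we have $\phi_\psi^*=\psi_0\Phi+\phi_0$, where
\[
\phi_0(z):=-\varphi(z)\sum_{k\ge1}\rho^k\psi_kk^{-1/2}\He_{k-1}(z).
\]
By (T4) and \eqref{eq:Q}, $\phi_0$ is entire and $|\phi_0(z)e^{-z^2/2}|\le C\|\psi\|_2e^{Q(z)}\le C(\lambda/\delta)e^{Q(z)}$. Because $\|g\|_\infty<B$, the measure $\mu$ has positive atoms at $0$ and $1$. So the end values $m$ and $m+\psi_0$ of $\phi_\psi+m$ lie in $[0,C\lambda]$. It follows that $\phi_0(t_0)\ge1/2$ and $\int|\phi_0|\,dg^*\le C\lambda$.

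Let $w(t):=\min\{1,\operatorname{dist}(t,[t_1,t_2])\}^\nu$, so that $dg^*\ge c\,w(t)e^{-t^2/2}dt$. For $C$ large enough, the entire function $f(z):=\phi_0(z)e^{-z^2/2}/(C\lambda)$ satisfies
\begin{equation}\label{eq:f}
\log|f|\le L+Q\text{ on }\mathbb C,\qquad\int_{\mathbb R}|f|w\,dt\le1,\qquad f(t_0)\ge c/\lambda.
\end{equation}

\emph{Step 4: a harmonic majorant.} Fix $\eta>0$ and let $r^2:=2(1+\eta)L/(A\vartheta)$. The set $\mathcal S:=\{z:\zeta^2\in[0,r^2]\}$ consists of two real segments of length $r+O(1)$, adjacent to $(t_1,t_2)$. Off $\mathcal S$, the equation $\cosh s=2\zeta^2/r^2-1$ with $\Re s>0$ determines $s$ modulo $2\pi i$, and $\zeta=\pm r\cosh(s/2)$. On the bounded open set $\mathcal U:=\{z:0<\Re s<2\vartheta\}$, define
\[
v(z):=\frac{Ar^2}4\Re(s-\sinh s).
\]
This function is harmonic on $\mathcal U$, continuous on its closure, and zero on $\mathcal S$. On the rest of the boundary, $s=2\vartheta+2i\theta$ with $\theta$ real, and
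\[
v(z)=\frac{Ar^2\vartheta}2-\frac{Ar^2}4\sinh2\vartheta\cos2\theta=(1+\eta)L+Q(\zeta).
\]
There $|z|=O(\sqrt L)$, so $Q(\zeta)=Q(z)+O(\sqrt L)$, and $v\ge\log|f|$ for large $L$ by \eqref{eq:f}. At $t_0$ we have $s=2\operatorname{arsinh}(d/r)+i\pi$. Hence $t_0\in\mathcal U$ for large $L$, and $v(t_0)=Ard+o(1)$.

Let $\varpi$ be the harmonic measure of $\mathcal U$ at $t_0$. Subharmonicity of $\log|f|-v$ and Jensen's inequality give, for any $\gamma\in(0,1)$,
\[
\log f(t_0)\le v(t_0)+\int_{\mathcal S}\log^+|f|\,d\varpi\le v(t_0)+\frac1\gamma\log\Big(1+\int_{\mathcal S}|f|^\gamma d\varpi\Big).
\]
By (T3), the density of $\varpi$ on $\mathcal S$ is at most $Ce(t)^{-1/2}$, where $e(t)$ is the distance from $t$ to the nearer endpoint of its segment. Choose $\gamma$ so small that $(1/2+\nu\gamma)/(1-\gamma)<1$. H\"older's inequality and \eqref{eq:f} then give
\[
\int_{\mathcal S}|f|^\gamma d\varpi\le C\Big(\int_{\mathcal S}\big(e(t)^{-1/2}w(t)^{-\gamma}\big)^{1/(1-\gamma)}dt\Big)^{1-\gamma}\le Cr.
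\]
Therefore $\log(1/\lambda)\le d\sqrt{2(1+\eta)AL/\vartheta}+O(\log L)$, uniformly over feasible pairs. As $\eta>0$ is arbitrary and $\omega_B\le\omega$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tau}]
Let $a>0$, and let $h$ be feasible in the definition of $\tau(a)$. Theorem~\ref{thm:stab}(i) does not involve $B$, so it applies to the pair $at$ and $h(t)+at$. With Lemma~\ref{lem:link} and Corollary~\ref{cor:slope}, it gives $1=\|h\|_{2,t}\le C(a/k+e^{\beta k}\|Th\|_2)$ for all $k>0$. Taking $k=2Ca$ yields $\tau(a)\le2Ce^{2\beta Ca}$.

For the lower bound, let $h_k(t):=\sin^2\theta\sin k\theta$, where $t=(1-\cos\theta)/2$ and $\theta\in[0,\pi]$. Then $|Dh_k|\le2k+4$, and $\|h_k\|_{2,t}\ge c$ for large integers $k$. Since $dt=\frac12\sin\theta\,d\theta$, $h_k$ is orthogonal to all polynomials of degree less than $k-3$. Assumption~\ref{as:link} gives $\|Th_k\|_2\le CR_1^{-k}$, so $\tau(Ck)\ge cR_1^k$. The claim follows because $\tau$ is increasing.
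\end{proof}

\section{Technical tools}\label{app:tools}

We collect the classical results used above.

\paragraph{(T1) Bernstein's inequalities.}
If $F\in H^\infty(E_R)$, its $k$th Chebyshev coefficient on $[0,1]$ has modulus at most $2R^{-k}\|F\|_{E_R}$. A polynomial of degree $k$ that is bounded by one on $[0,1]$ is bounded by $R^k$ on $E_R$. See Trefethen (2013).

\paragraph{(T2) Blaschke products.}
Every holomorphic function on the unit disc that is bounded by one is a locally uniform limit of finite Blaschke products (Carath\'eodory). Every nonzero bounded holomorphic function on the disc is the Blaschke product of its zeros times a function without zeros that has the same sup-norm (F.~Riesz). See Garnett (1981, Chapters I and II).

\paragraph{(T3) Harmonic measure.}
Let $S'\subset\Omega$ be a finite union of nondegenerate compact intervals. The probability that Brownian motion started at $z$ hits $S'$ before it leaves $\Omega$ is the Green potential of a finite measure on $S'$, and it equals one on $S'$. Next, let a real segment $[a,b]$ lie in the boundary of a domain that contains the real point $t_0$. On $[a,b]$, the harmonic measure of the domain at $t_0$ is dominated by that of the complement of $[a,b]$, whose density is
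\[
\frac{\sqrt{(a-t_0)(b-t_0)}}{\pi|t-t_0|\sqrt{(t-a)(b-t)}}.
\]
See Saff and Totik (1997, Sections II.4 and II.5).

\paragraph{(T4) Hermite polynomials.}
For $\theta\in(0,1)$ and $z=t+iy$, Mehler's formula reads
\[
\sum_{k\ge0}\theta^k|\He_k(z)|^2=(1-\theta^2)^{-1/2}e^{\Psi_\theta(z)},\qquad\Psi_\theta(z):=\frac{\theta t^2}{1+\theta}+\frac{\theta y^2}{1-\theta}.
\]
Consider the entire functions that are square integrable with respect to the probability measure on $\mathbb C$ with density proportional to $e^{-\Psi_\theta}$. The functions $\theta^{k/2}\He_k$ form an orthonormal basis of this space, and expansions in this basis converge locally uniformly. Up to a rescaling, this is the result of van Eijndhoven and Meyers (1990).

\end{document}
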